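# Fast functional integrals to every order

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Algorithms are given for every term of the Laplace expansion of a discretized functional integral. For a Markov process with $n$ time steps and $p$ variables, Tillinghast (2015) computed the first correction in $O(np^4)$ operations. Here the first $k$ corrections are computed in $O(k^5)$ operations per local Taylor coefficient, uniformly in $n$, $p$ and $k$, and on any tree decomposition. For fixed $k$ this is $O(np^{2k+2})$, which is optimal. If each time step is specified by $O(p)$ nonlinear operations, recent bounds for matrix multiplication bring the cost down to $O(np^{k+2+\eta})$ for every $\eta>0$. In particular, the first correction becomes nearly cubic in $p$. For a field on a planar graph with $N$ sites, the first correction takes $O(N^{25/16+\eta})$ operations.

Keywords: functional integral, Laplace approximation, state space model, Markov random field, tensor contraction, treewidth.

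## 2. Introduction

Our aim is twofold: to carry the fast evaluation of Laplace corrections past the first order, and to lower the cost of the first order itself. The likelihood of a partly observed random process is an integral over its paths, and Laplace's method expands that integral around the most likely path. Each correction is a sum of contractions of derivative tensors with the inverse Hessian (McCullagh, 1987; Shun and McCullagh, 1995). The inverse Hessian is dense, so the $k$th correction couples as many as $2k$ arbitrary time points. The number of contractions also grows factorially with $k$.

The closest earlier work is Tillinghast (2015). It evaluates the three contractions of the first correction, called IV, IIIa and IIIb, in $O(np^4)$ operations, by a recurrence for a third-order tensor. That method covers only the first correction, and only processes on a line.

Several other methods improve on the basic approximation. Raudenbush, Yang and Yosef (2000) use higher-order terms for nested random effects. Ogden (2015) eliminates variables along the dependence graph and stores intermediate functions on sparse grids. Koyama et al. (2010) and McCausland (2012) use Laplace or Taylor approximations recursively in time. Ferré and Grafke (2021) and Kurisaki (2026) give recursions for small-noise expansions in continuous time. Chan and Zhang (2026) integrate low-dimensional states on a grid and apply the first correction to the static parameters. Linear growth in $n$, for fixed order and dimension, is natural for such recursions. Our concern is the dependence on dimension and order as well, and we know of no earlier bounds like the following.

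| Model | Earlier | This paper |
|---|---|---|
| Line, arbitrary local terms | order 1: $O(np^4)$ | order $k$: $O\big(k^5n\binom{2p+2k+2}{2k+2}\big)$ |
| Line, $O(p)$ nonlinear operations per step | order 1: $O(np^4)$ | order 1: $O(np^{3+\eta})$; order $k$: $O(np^{k+2+\eta})$ |
| Planar graph, $N$ sites | order 1: a sum over $N^2$ pairs | order 1: $O(N^{25/16+\eta})$ |

The first row uses ordinary arithmetic and is optimal up to a factor $O(k^6)$. The other two use fast matrix multiplication. Inserting the same multiplication bounds into Tillinghast's recurrence gives only $O(np^{25/8+\eta})$ for IIIb.

The algorithms pass truncated series along a junction tree (Lauritzen and Spiegelhalter, 1988). The main observation is that these messages are needed to only half the order of the answer. This follows from the stationarity of the Bethe free energy (Yedidia, Freeman and Weiss, 2005), in the same way that Wigner's $2n+1$ rule follows from stationarity in quantum perturbation theory. Other borrowed tools are credited where they are used.

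## 3. Methods

### 3.1 Markov process setup

The negative log density of a path and its data has the form
$$\ell(y)=\sum_{t=1}^n\ell_t(y_{B_t}),\qquad y\in\mathbb R^N.$$
The sets $B_t$ of coordinates are called *bags*, and $b_t=|B_t|$. For a Markov process with $p$ variables, $B_t$ holds the $2p$ coordinates at times $t-1$ and $t$, and $\ell_t$ collects the transition and data terms.

More generally, the indexes $t$ may be the nodes of a tree of maximum degree three. We require that the nodes whose bags contain any given coordinate form a nonempty subtree. Every tree decomposition can be put in this form by duplicating bags, which at most doubles $n$. For adjacent nodes $s\sim t$, the *separator* is $S_{st}=B_s\cap B_t$.

### 3.2 Laplace approximation (all orders)

Let $\hat y$ be a critical point of $\ell$ with positive definite Hessian $H$, and let each $\ell_t$ be smooth near $\hat y$. For the integral over a small neighborhood of $\hat y$, Laplace's method gives, as $\varepsilon\downarrow0$,
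$$\log\int e^{-\ell(y)/\varepsilon}dy\sim-\frac{\ell(\hat y)}{\varepsilon}+\frac N2\log(2\pi\varepsilon)-\frac12\log|H|+\sum_{k\ge1}c_k\varepsilon^k.$$
In applications the series is truncated and $\varepsilon$ is set to 1.

Write $\ell_{t,d}$ for the homogeneous Taylor term of degree $d$ of $\ell_t$ at $\hat y$. Let $X\sim\mathcal N(0,H^{-1})$ and $h=\sqrt\varepsilon$. The substitution $y=\hat y+hX$ gives the usual formula for the coefficients:
$$\Psi:=\log\mathbb E\,e^{V}=\sum_{k\ge1}c_kh^{2k},\qquad V=\sum_tV_t,\qquad V_t=-\sum_{r\ge1}h^r\ell_{t,r+2}(X_{B_t}).\tag{1}$$
From now on all series in $h$ are formal, and expectations are taken coefficient by coefficient.

If $T$ and $F$ are the tensors of third and fourth derivatives, then $c_1=IV+IIIa+IIIb$. With the summation convention,
$$IV=-\tfrac18F_{\alpha\beta\gamma\lambda}H^{-1}_{\alpha\beta}H^{-1}_{\gamma\lambda},\qquad IIIa=\tfrac18H^{-1}_{\alpha\beta}T_{\alpha\beta\gamma}H^{-1}_{\gamma\lambda}T_{\lambda\mu\nu}H^{-1}_{\mu\nu},$$
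$$IIIb=\tfrac1{12}T_{\alpha\beta\gamma}H^{-1}_{\alpha\lambda}H^{-1}_{\beta\mu}H^{-1}_{\gamma\nu}T_{\lambda\mu\nu}.$$

### 3.3 Input and cost

The point $\hat y$ is given. We count exact real arithmetic operations, including square roots and tests for zero. The local terms may be supplied in either of two ways.

**Taylor coefficients.** We are given each $\ell_t$ through degree $2k+2$. This is a list of $J(b_t,2k+2)$ numbers, where
$$J(b,d)=\binom{b+d}{d}.$$

**Programs.** Each $\ell_t$ is computed using $m_t$ *gates* $u_j=\phi_j(v_j)$. Here $v_j$ is any affine function of $y_{B_t},u_1,\dots,u_{j-1}$, and $\phi_j$ is a smooth function of one variable. The output $\ell_t$ is a linear combination of the $u_j$ plus a polynomial of degree at most two in $y_{B_t}$. We are given the derivatives of each $\phi_j$ through order $2k+2$ at the value of $v_j$ determined by $\hat y$. A product takes two gates, since $4uv=(u+v)^2-(u-v)^2$. The *size* of the program is $p_t=1+b_t+m_t$.

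Let $\omega(a,c,e)$ be the exponent of multiplying a $p^a\times p^c$ matrix by a $p^c\times p^e$ matrix. It is symmetric, homogeneous and convex (Lotti and Romani, 1983). Splitting into blocks shows that raising an argument by one raises it by at most one. Put
$$\delta=\omega(2,2,1)-4,\qquad\gamma_k=\omega(1,1,k+1).$$
Le Gall and Urrutia (2018) proved $\omega(1,1,\frac12)\le2.044183$ and $\omega(1,1,2)\le3.251640$. Hence $\delta<0.089$ and $\gamma_k<k+2.252$.

Building on OpenAI (2026), recent preprints show that in characteristic zero
$$\omega(1,1,x)\le1+x+\frac1{4x}\qquad(x\ge\tfrac12)$$
(Uznański, 2026; Li, 2026; see also Amanov, van den Berg and Zuiddam, 2026). Consequently
$$\delta=0,\qquad\gamma_k\le k+2+\frac1{4k+4}.\tag{2}$$
We state the results in terms of $\delta$ and $\gamma_k$, so that no proof depends on (2).

### 3.4 Statement of results

**Theorem 1.** *Given Taylor coefficients, $c_1,\dots,c_k$ can be computed in*
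$$O\Big(k^5\sum_tJ(b_t,2k+2)\Big)$$
*operations, with an absolute implied constant. For Markov processes with $p$ variables, every algorithm for $c_k$ must, in the worst case, read $\Omega(nJ(2p,2k+2)/k)$ coefficients. Thus the complexity for fixed $k$ is $\Theta(np^{2k+2})$.*

In the remaining statements $\eta>0$ is arbitrary, and the implied constants depend on $k$ and $\eta$.

**Theorem 2.** *Given programs, $c_1,\dots,c_k$ can be computed in $O(\sum_tp_t^{\gamma_k+\eta})$ operations. With schoolbook matrix multiplication the count is $O(\sum_tp_t^{k+3})$.*

**Corollary 3.** *Let $\ell=\sum_\alpha f_\alpha(y_\alpha)+\sum_{\alpha\sim\beta}f_{\alpha\beta}(y_\alpha,y_\beta)$ on a planar graph with $N$ vertices, each term being given by Taylor coefficients. Then $c_1,\dots,c_k$ can be computed in $O(N^{\gamma_k/2+\eta})$ operations. By (2), the count for $c_1$ is $O(N^{25/16+\eta})$.*

**Theorem 4.** *If the tree is a path and all programs have size at most $p$, then $c_1,\dots,c_k$ can be computed in $O(np^{k+2+\delta+\eta})$ operations. By (2), this is $O(np^{k+2+\eta})$.*

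Section 4 proves the upper bound of Theorem 1, Theorem 2 and Corollary 3. The lower bound is proved in §5.3, and Theorem 4 in the Appendix.

## 4. The Tree Structure and How to Exploit It

### 4.1 Local covariances and messages

The density of $X$ is proportional to $\prod_t\exp(-\ell_{t,2})$. Hence the variables on the two sides of a tree edge are conditionally independent given its separator.

The covariance matrices of all the $X_{B_t}$ can be found in $O(\sum_tb_t^3)$ operations (Erisman and Tinney, 1975). To recall the method, root the tree and work upward. At node $t$, add the Schur complements received from the children to $\ell_{t,2}$, and eliminate the coordinates that are absent from the parent's bag. The pivot block is a principal submatrix of a Schur complement of $H$, so it is positive definite. The elimination gives the conditional law of these coordinates given the separator. A downward pass then gives the covariance of each bag.

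For $s\sim t$, let $V_{s\to t}$ be the sum of the $V_u$ on the $s$ side of the edge. Define the *message*
$$W_{s\to t}=\log\mathbb E\big[e^{V_{s\to t}}\mid X_{S_{st}}\big].$$
Given a bag, the branches attached to it are independent, and each depends on the bag only through its separator. Therefore
$$W_{s\to t}=\log\mathbb E\Big[\exp\Big(V_s+\sum_{u\sim s,\ u\ne t}W_{u\to s}\Big)\,\Big|\,X_{S_{st}}\Big],\tag{3}$$
$$\mathbb E[e^V\mid X_{B_t}]=\exp\Big(V_t+\sum_{s\sim t}W_{s\to t}\Big),\qquad\mathbb E[e^V\mid X_{S_{st}}]=e^{W_{s\to t}+W_{t\to s}}.\tag{4}$$
One upward and one downward pass of (3) give all the messages. Their terms through $h^k$ depend only on incoming terms through $h^k$.

### 4.2 Half the order is enough

Let $\widetilde W_{s\to t}$ be $W_{s\to t}$ truncated after $h^k$, and set
$$\Phi=\sum_t\log\mathbb E\exp\Big(V_t+\sum_{s\sim t}\widetilde W_{s\to t}\Big)-\sum_{\{s,t\}:\,s\sim t}\log\mathbb E\exp\big(\widetilde W_{s\to t}+\widetilde W_{t\to s}\big).\tag{5}$$

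**Lemma 5.** *$\Phi$ and $\Psi$ agree through $h^{2k+1}$.*

*Proof.* Put $D_{s\to t}=\widetilde W_{s\to t}-W_{s\to t}=O(h^{k+1})$, and write $\langle f\rangle=\mathbb E[fe^V]/\mathbb E e^V$. By (4), the term of node $t$ is
$$\Psi+\log\Big\langle\exp\sum_{s\sim t}D_{s\to t}\Big\rangle=\Psi+\sum_{s\sim t}\langle D_{s\to t}\rangle+O(h^{2k+2}).$$
Likewise the term of edge $\{s,t\}$ is $\Psi+\langle D_{s\to t}\rangle+\langle D_{t\to s}\rangle+O(h^{2k+2})$. In (5) each $\langle D_{s\to t}\rangle$ occurs once with each sign. There are $n$ nodes and $n-1$ edges, so one copy of $\Psi$ remains. ∎

It remains to carry out (3) through $h^k$ and to evaluate each term of (5) through $h^{2k}$. Both tasks involve one bag at a time.

### 4.3 Computing with Taylor coefficients

We begin with three operations on polynomials. The third is a simple form of evaluation on triangular grids; compare van der Hoeven and Schost (2013).

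**Lemma 6.** *For a polynomial of degree at most $d$ in $b$ variables, with $J=J(b,d)$:*

*(a) applying $\Delta_C=\sum C_{\alpha\beta}\partial_\alpha\partial_\beta$ costs $O(d^2J)$;*

*(b) an invertible triangular change of variables, or its inverse, costs $O(bdJ)$;*

*(c) passing between coefficients and values on $\Gamma=\{a\in\mathbb Z_{\ge0}^b:|a|\le d\}$ costs $O(d^2J)$ in either direction.*

*Proof.* (a) Each monomial involves at most $d$ variables, so it produces $O(d^2)$ terms.

(b) A triangular matrix is a product of $b$ scalings and $O(b^2)$ shears $x_\alpha\mapsto x_\alpha+\lambda x_\beta$. Each of these leaves the monomial $x^a$ alone if $a_\alpha=0$, and otherwise spends $O(a_\alpha)$ operations on it. By symmetry, $\sum_{a\in\Gamma}a_\alpha\le dJ/b$.

(c) In one variable, pass from monomials to falling factorials, and then to values at $0,\dots,d$. Each of the two maps is triangular and invertible, with $(0,0)$ entry 1. Since $\Gamma$ is closed under decreasing coordinates, the tensor power of either map or its inverse, restricted to $\Gamma$, can be applied one coordinate at a time. A line of $\Gamma$ with one point needs no work, and a line with $j+1\ge2$ points needs $O(j^2)=O(dj)$ operations. The total is
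$$O\Big(d\sum_\alpha\#\{a\in\Gamma:a_\alpha>0\}\Big)=O(d^2J).\qquad∎$$

Call $U=\sum_{r\ge1}h^rU_r$ *admissible* if each $U_r$ is a polynomial of degree at most $r+2$. The coefficient of $h^r$ in $e^U$ can have degree $3r$, so we avoid forming the exponential. Instead we use the logarithmic heat equation, as in Polchinski (1984).

**Lemma 7.** *Let $U(x,z)$ be admissible, in $b\ge1$ variables altogether, and let $Z$ be standard Gaussian. Then*
$$W(\tau;x,z):=\log\mathbb E\,e^{U(x,z+\sqrt\tau Z)}=\sum_{r\ge1,\ q\ge0}h^r\tau^qW_{r,q}(x,z),$$
*where $\deg W_{r,q}\le\min(r+2,\,3r-2q)$. All $W_{r,q}$ with $r\le R$ can be computed in $O(R^4bJ(b,R+2))$ operations.*

*Proof.* Each coefficient of $e^W$ is a polynomial solution of the heat equation. Thus $\partial_\tau W=\frac12\Delta_zW+\frac12|\nabla_zW|^2$. Equivalently, $W_{r,0}=U_r$ and
$$2(q+1)W_{r,q+1}=\Delta_zW_{r,q}+\sum_{i+j=r}\ \sum_{u+v=q}\nabla_zW_{i,u}\cdot\nabla_zW_{j,v}.\tag{6}$$
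Both degree bounds follow by induction on $q$, because
$$(i+1)+(j+1)=r+2,\qquad(3i-2u-1)+(3j-2v-1)=3r-2(q+1).$$
In particular $W_{r,q}=0$ for $q>3r/2$, so there are $O(R^2)$ polynomials to find.

Let $J=J(b,R+2)$. As each polynomial is found, evaluate its at most $b$ first derivatives on the grid of degree $R+2$. By Lemma 6(c) this costs $O(R^2bJ)$. The double sum in (6) then costs $O(R^2bJ)$ on the grid. Its degree is at most $R+2$, so interpolation recovers it. The interpolation and the Laplacian cost $O(R^2J)$. ∎

The next lemma treats the top order separately, which saves a factor $b$.

**Lemma 8.** *Let $U$ be admissible in $b$ variables, and let $Y\sim\mathcal N(0,C)$ with $C$ positive definite. Then $\log\mathbb Ee^{U(Y)}$ can be computed through $h^{2k}$ in $O(k^5J(b,2k+2))$ operations.*

*Proof.* Put $J=J(b,2k+2)$ and $J'=J(b,2k+1)$. Then
$$bJ'\le(2k+2)J,\qquad b^3\le6J.\tag{7}$$
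Through $h^{2k}$, the polynomial $U_{2k}$ contributes only its mean, $(e^{\Delta_C/2}U_{2k})(0)$. This costs $O(k^3J)$ by Lemma 6(a). We may therefore assume $U_r=0$ for $r\ge2k$. A Cholesky factorization and Lemma 6(b) reduce the problem to $C=I$, at cost $O(b^3+k^2bJ')$.

Apply Lemma 7 with $R=2k-1$ and no variable $x$, at cost $O(k^4bJ')$. Write $W_r(\tau)=\sum_q\tau^qW_{r,q}$. The coefficients sought are the values of $W_r(1)$ at $z=0$, so only $r=2k$ is missing.

Let $P_\sigma=e^{\sigma\Delta/2}$. By the differential equation,
$$\frac d{d\tau}P_{1-\tau}W_{2k}(\tau)=\frac12\sum_{i+j=2k}P_{1-\tau}\big(\nabla W_i(\tau)\cdot\nabla W_j(\tau)\big).$$
Orthogonality of the Hermite polynomials says that
$$P_\sigma(fg)(0)=\sum_aa!\,\sigma^{|a|}\,\big([z^a]P_\sigma f\big)\big([z^a]P_\sigma g\big),$$
where $[z^a]$ extracts a coefficient. Put $g_{i,a}(\tau)=[z^a]P_{1-\tau}W_i(\tau)$. Since $W_{2k}(0)=0$, we obtain
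$$W_{2k}(1)\big|_{z=0}=\frac12\int_0^1\sum_{i+j=2k}\ \sum_{a\ne0}|a|\,a!\,(1-\tau)^{|a|-1}g_{i,a}(\tau)g_{j,a}(\tau)\,d\tau.$$
The integrand is a polynomial in $\tau$ of degree $O(k)$, so $O(k)$ values determine the integral. Each value needs $O(k)$ applications of $P_{1-\tau}$, and each application costs $O(k^3J')$. This step costs $O(k^5J')$, and (7) gives the stated total. ∎

*Proof of the upper bound in Theorem 1.* Consider one use of (3), and suppose the incoming messages are admissible. Take the lower Cholesky factor $L$ of the covariance of $X_{B_s}$, listing the separator first. Then $X_{B_s}=L(x,z)$, where $(x,z)$ is standard Gaussian and $x$ is an invertible triangular transform of $X_{S_{st}}$.

Make this substitution, apply Lemma 7 with $R=k$, set $\tau=1$ and $z=0$, and substitute back. The outgoing message is again admissible. Its truncation costs $O(k^4b_sJ(b_s,k+2))$, which is $O(k^5J(b_s,2k+2))$ by (7) and $k+2\le2k+1$.

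Each node sends at most three messages. Lemma 8 evaluates every term of (5), each edge being charged to one of its ends. Lemma 5 identifies the result with $c_1,\dots,c_k$. ∎

### 4.4 Computing with programs

A program has far fewer parameters than its Taylor polynomial, so we keep that polynomial in factored form. Fix a node $t$ and write $p=p_t$. Constants may now depend on $k$.

Measure all quantities from their values at $\hat y$, and let $x=y_{B_t}-\hat y_{B_t}$. The program reads $v=G_0x+K_0u$ and $u=Dv+\psi(v)$. Here $K_0$ is strictly lower triangular, $D$ is diagonal, and $\psi_j(v)=\sum_{i\ge2}\psi_{j,i}v_j^i$. Inverting $I-K_0D$ gives, in $O(p^3)$ operations, the form
$$v=Gx+K\psi(v),\qquad\ell_t=(\text{terms of degree}\le2)+\lambda^T\psi(v).$$
The Hessian of $\ell_t$ follows in $O(p^3)$ operations. Use a superscript $(d)$ for the homogeneous part of degree $d$ in $x$. Then $v^{(1)}=Gx$, and for $d\ge2$,
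$$v^{(d)}=K\psi^{(d)},\qquad\psi_j^{(d)}=\sum_{i=2}^d\psi_{j,i}\sum_{d_1+\dots+d_i=d}v_j^{(d_1)}\cdots v_j^{(d_i)}.\tag{8}$$

A *network* is a connected multigraph with a tensor at each vertex and a matrix on each edge. Edges may be loops, and may be open at one end. Its value is found by summing over all indexes except those at the open ends. Every index will take at most $p$ values.

For $d\ge3$, unroll (8) in $\ell_{t,d}=\lambda^T\psi^{(d)}$, and write each entrywise product as a succession of binary products. This gives a bounded number of binary trees with $d$ leaves and $d-1$ products. A binary product is the third-order tensor that equals 1 when its indexes agree and 0 otherwise. The topmost product is contracted with a vector, so it becomes a diagonal matrix on an edge. Thus **$\ell_{t,r+2}$ is a sum of boundedly many tree networks, each with $r$ vertices of order three.** Their edge matrices cost $O(p^3)$.

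Give each of these vertices *weight* 1. Store each homogeneous part of the $h^r$ coefficient of a message as a dense tensor of weight $r$. By the degree bound of §4.3, every tensor we use satisfies
$$1\le\text{weight}\le k,\qquad\text{order}\le\text{weight}+2.\tag{9}$$

Now expand (3) and (5) in cumulants. A joint cumulant of polynomials in Gaussian variables is a sum over connected Wick diagrams (McCullagh, 1987). Paired indexes are joined by a covariance matrix. In (3) this is the conditional covariance, and each unpaired index carries the matrix of the conditional mean. All these matrices cost $O(p^3)$. The power of $h$ is the total weight. So we must evaluate boundedly many networks of two kinds:

- for (3), networks of total weight at most $k$, possibly with open edges;
- for (5), networks of total weight at most $2k$, with no open edges.

**Lemma 9.** *Suppose a network of either kind satisfies (9), has no loops, and has identity matrices on all edges. Then it can be evaluated in $O(p^{\min(\gamma_k,\,k+2+\delta)+\eta})$ operations, or in $O(p^{k+3})$ by schoolbook multiplication.*

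*Proof.* Call a shape $(a,c,e)$ *allowed* if $a+c+e\le k+2$, or if $a+c+e=k+3$ with all entries at least 1 and two entries at least 2. A matrix product of allowed shape meets the stated bounds. In the first case this is trivial. In the second, splitting into blocks gives
$$\omega(a,c,e)\le\omega(2,2,1)+k-2=k+2+\delta.$$
The shape also lies in the convex hull of the permutations of $(1,1,k+1)$, so $\omega(a,c,e)\le\gamma_k$.

As long as two adjacent vertices have weights with $r+r'\le k$, contract all $c\ge1$ edges between them. Give the new vertex weight $r+r'$. Its order is at most $r+r'+4-2c$, so (9) persists. The contraction is a matrix product of shape $(a,c,e)$, with $a\le r+2-c$ and $e\le r'+2-c$. Thus $a+c+e\le k+3$. Equality forces $c=1$, $a=r+1$ and $e=r'+1$, so the shape is allowed.

This finishes a network of the first kind. For the second kind, the process stops when every adjacent pair has total weight greater than $k$. Two such pairs cannot be disjoint. Hence the underlying simple graph is a single vertex, a star or a triangle.

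In a star, all edges meet the center. There are at most $k+2$ of them, and we sum directly.

In a triangle with weights $r_1,r_2,r_3$, the number of edges is at most $\frac12\sum(r_i+2)\le k+3$. If it is at most $k+2$, we sum directly. Otherwise the side opposite vertex $i$ has exactly $k+1-r_i\ge1$ edges. At most one $r_i$ equals $k$, so contracting two vertices has allowed shape. An inner product with the third vertex costs $O(p^{k+2})$. ∎

*Proof of Theorem 2.* Contract each loop together with its matrix, at cost $O(p^{k+2})$. Multiply every other edge matrix into an adjacent tensor. By (9), this product has shape at most $(k+1,1,1)$. It costs $O(p^{\gamma_k+\eta})$, or $O(p^{k+3})$ by the schoolbook method. Now apply Lemma 9, sum the costs over the nodes, and use Lemma 5. ∎

### 4.5 Planar fields

*Proof of Corollary 3.* We use nested dissection (Lipton, Rose and Tarjan, 1979). The separator theorem of Lipton and Tarjan (1979) partitions a planar graph with $\nu$ nonnegatively weighted vertices, in linear time, into sets $A_1,C,A_2$. There are no edges between $A_1$ and $A_2$, each of these two sets has at most two thirds of the weight, and $|C|\le\sqrt{8\nu}$.

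A *piece* is a pair $(I,S)$ of disjoint vertex sets. Start with all vertices in $I$. If $I$ is empty, the piece is a leaf with bag $S$. Otherwise separate the graph induced on $I\cup S$, putting unit weights on $S$ at even depths and on $I$ at odd depths. Give the piece the bag $S\cup C$ and the children
$$\big(I\cap A_j,\ (S\cap A_j)\cup C\big),\qquad j=1,2.$$
By induction, this is a tree decomposition of the graph on $I\cup S$ whose top bag contains $S$.

Consider the grandchildren of a piece at even depth. Their first sets are disjoint subsets of $I$, each of size at most $\frac23|I|$. Their second sets are disjoint subsets of $S$, each of size at most $\frac23|S|$, together with $O(\sqrt{|I|+|S|})$ further vertices. Since $|I|\ge1$, this last quantity is at most an arbitrarily small multiple of $|S|$ plus $O(\sqrt{|I|})$.

Fix $\gamma\ge3$. Let $a_d$ and $s_d$ be the $\ell^\gamma$ norms of the numbers $\sqrt{|I|}$ and $|S|$ over the pieces at depth $2d$. Using Minkowski's inequality and $(2/3)^{1-1/\gamma}<0.8$, we get
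$$a_{d+1}\le(2/3)^{1/2-1/\gamma}a_d,\qquad s_{d+1}\le0.9\,s_d+O(a_d).$$
Since $a_0=\sqrt N$ and $s_0=0$, it follows that $\sum_d(a_d+s_d)=O(\sqrt N)$. A piece and its children have bags of size $O(|S|+\sqrt{|I|})$, and the number of nodes is $O(\sum_da_d^\gamma)$. Therefore
$$\sum_t(1+b_t)^\gamma=O(N^{\gamma/2}).$$

Assign each term of $\ell$ to one bag containing its variables. By planarity, a bag receives $O(b_t)$ terms. The Taylor polynomial of each term needs boundedly many gates, so $p_t=O(1+b_t)$. Apply Theorem 2 with $\gamma=\gamma_k+\eta$. ∎

## 5. Examples

### 5.1 An example: two bags

Let $X_1,X_2,X_3$ be a Gaussian Markov chain with unit variances and successive correlations $\rho_1,\rho_2$. Take $V_1=hX_1^3$, $V_2=hX_3^3$ and $k=1$. The truncated messages are $hf_1$ and $hf_2$, where
$$f_i=\rho_i^3(X_2^3-3X_2)+3\rho_iX_2.$$
The coefficient of $h^2$ in (5) is
$$\tfrac12\big\{\operatorname{Var}(X_1^3+f_2)+\operatorname{Var}(X_3^3+f_1)-\operatorname{Var}(f_1+f_2)\big\}=15+9\rho_1\rho_2+6(\rho_1\rho_2)^3.$$
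This equals $c_1=\frac12\operatorname{Var}(X_1^3+X_3^3)$. The quartic polynomials at order $h^2$ in the messages were never formed.

### 5.2 SIR model and periodic random walk

Consider the stochastic SIR model of Tillinghast (2015), extended to $p$ groups with an arbitrary contact matrix. Each infection rate is a product of two linear forms. The transition density, the measurement density and the variance-stabilizing transformations need a bounded number of further gates per group. The programs therefore have size $O(p)$. Theorem 4 and (2) give the first correction in $O(np^{3+\eta})$ operations and the second in $O(np^{4+\eta})$.

The rainfall example of that paper uses a second-order random walk $x_1,\dots,x_N$. Its periodic version fits §3.1 directly, with bags $\{x_1,x_2,x_i,x_{i+1},x_{i+2}\}$. Theorem 1 gives $k$ corrections in $O(Nk^{10})$ operations.

### 5.3 Hard examples

*Proof of the lower bound in Theorem 1.* List the coordinates in time order. Let $H$ be tridiagonal, with 3 on the diagonal and $-1$ beside it. All entries of $H^{-1}$ are positive, so by Wick's formula every monomial of even degree in $X$ has positive mean.

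By (1), the Taylor terms of degree $2k+2$ enter $c_k$ only through $-\sum_t\mathbb E\,\ell_{t,2k+2}(X_{B_t})$. Changing any one of their coefficients therefore changes $c_k$. There are at least $n/2$ disjoint bags, and each has
$$\binom{2p+2k+1}{2k+2}\ge\frac{J(2p,2k+2)}{2k+3}$$
such coefficients. ∎

For programs the input is short, but the exponent of $p$ still has to grow almost linearly with $k$.

**Proposition 10.** *Under the Exponential Time Hypothesis (ETH), no algorithm computes $c_k$ from rational programs of size $p$ in time $f(k)p^{o(k/\log k)}$, for any computable $f$. This holds already for one bag, bounded coefficients and cubic $\ell$.*

*Proof.* Marx (2010) proved that ETH excludes time $f(k)q^{o(k/\log k)}$ for binary constraint satisfaction with alphabet size $q$ on 3-regular graphs with $2k$ vertices; see Karthik et al. (2023, Theorem 1.4). Treating components separately, we may assume that the graph is connected.

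For each edge $e=uv$, introduce variables $x_{e,1},\dots,x_{e,q}$. Put $L_{e,u,a}=x_{e,a}$, and let $L_{e,v,a'}$ be the sum of the $x_{e,a}$ for which the pair $(a,a')$ is permitted. Define
$$g_v=\sum_{a=1}^q\prod_{e\ni v}L_{e,v,a},\qquad\ell=\tfrac12|x|^2-\sum_v\lambda_vg_v.$$
This is a program of size $O(kq)$, with a nondegenerate local minimum at 0.

By (1), $c_k$ is homogeneous of degree $2k$ in $\lambda$, and the coefficient of $\prod_v\lambda_v$ is the joint cumulant of the $g_v$. The only Wick pairing that contributes joins the two ends of each edge. It is connected, and its value is the number of satisfying assignments. Inclusion–exclusion over $\lambda\in\{0,1\}^{2k}$ recovers this number from $4^k$ values of $c_k$. ∎

## 6. Discussion

Every order of the Laplace expansion can be computed for little more than the cost of reading the local derivatives. When the model is given by programs, order $k$ needs dense tensors of order at most $k+2$, although derivatives of order $2k+2$ enter the answer. The algorithm of Theorem 1 has no data-dependent branches. Reverse differentiation therefore gives the gradient of $c_k$ with respect to all its inputs at a constant multiple of the cost (Baur and Strassen, 1983).

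The results are operation counts in exact arithmetic. We have not implemented the algorithms or analyzed rounding error. Theorem 1 and the schoolbook form of Theorem 2 are the natural candidates for implementation, since the other bounds rely on fast matrix multiplication. The accuracy of a truncated expansion is a separate question; see Shun and McCullagh (1995) and Katsevich and Katsevich (2026). The best exponent of $p$ for programs, between Proposition 10 and Theorem 4, remains open.

## 7. Appendix: Faster calculation on a line

This appendix proves Theorem 4. Call a tensor *full* if its order is $k+2$. In the proof of Theorem 2, the only step that can exceed the desired cost is the multiplication of a full tensor by a matrix. For $k\ge2$ we remove this step by a choice of coordinates. For $k=1$ we perform it only once every $p$ time steps.

### 7.1 A simplifying choice of coordinates

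Let *cut $t$* be the edge between bags $t$ and $t+1$. Let $Z_t$ be the separator variables there, transformed by a Cholesky factor to be standard Gaussian. Put $A_t=\operatorname{Cov}(Z_t,Z_{t-1})$. Both vectors are linear functions of bag $t$, so $A_t$ costs $O(p^3)$.

A *partial permutation matrix* is a 0–1 matrix with at most one 1 in each row and column. The next lemma is the interval decomposition used in persistent homology (see Carlsson, Dwaraknath and Nelson, 2019).

**Lemma 11.** *In $O(np^3)$ operations one can find invertible matrices $Q_t$ and partial permutation matrices $\Pi_t$ such that $A_tQ_{t-1}=Q_t\Pi_t$ for all $t$.*

*Proof.* First go forward, starting from $M_1=I$. Scan the columns of $A_tM_{t-1}$ in order, and keep each one that is independent of the earlier ones. Say $r$ columns are kept. Append further columns to complete them to an invertible matrix $M_t$. Then
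$$A_tM_{t-1}=M_t\Pi_t\Lambda_t,$$
where $\Lambda_t$ is unit upper triangular, and $\Pi_t$ sends the kept indexes in order to $1,\dots,r$.

Now go backward, constructing invertible upper triangular matrices $Y_t$, starting with the identity at the last cut. Given $Y_t$, form $Y'$ by placing its leading $r\times r$ block on the kept indexes and the identity on the others. Then $Y'$ is invertible and upper triangular, and $Y_t\Pi_t=\Pi_tY'$. Put $Y_{t-1}=\Lambda_t^{-1}Y'$. It follows that
$$A_tM_{t-1}Y_{t-1}=M_t\Pi_tY'=M_tY_t\Pi_t.$$
Take $Q_t=M_tY_t$. Each step of either pass costs $O(p^3)$. ∎

At cut $t$, write the forward message in the variables $x_t=Q_t^TZ_t$, and the backward message in the variables $x'_t=Q_t^{-1}Z_t$. Lemma 11 gives
$$\mathbb E[x_{t-1}\mid Z_t]=\Pi_t^Tx_t,\qquad\mathbb E[x'_t\mid Z_{t-1}]=\Pi_tx'_{t-1},\tag{10}$$
$$\operatorname{Cov}(x'_t,x_t)=I,\qquad\operatorname{Cov}(x'_t,x_{t-1})=\Pi_t.\tag{11}$$

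### 7.2 Orders two and higher

Let $k\ge2$, and form the networks of §4.4 in these coordinates. Contract their loops. Any full tensor that remains is the top-degree part of the $h^k$ coefficient of a message, because the tensors coming from programs have order three.

Multiplying a matrix into a tensor that is not full costs $O(p^{k+2})$. So does multiplying a partial permutation matrix into a full tensor. We check that these two operations remove all the edge matrices.

In a network for (3), a full tensor takes up the whole weight $k$, so it is the only vertex. All its edges are open. By (10), their matrices are partial permutations.

In a network for (5) with at most one full tensor, every edge has an end that is not full. If there are two full tensors, they take up the whole weight $2k$, so they are the only vertices. There are then two cases.

- The tensors come from different messages. By (11), the edge matrices are partial permutations.
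- They are two copies of the same part of one message $\widetilde W_{s\to t}$. This network occurs, with the same coefficient, in the term of node $t$ and in the term of edge $\{s,t\}$. The two occurrences cancel in (5), so we omit both.

Lemma 9 now evaluates every remaining network in $O(p^{k+2+\delta+\eta})$ operations. This proves Theorem 4 for $k\ge2$.

### 7.3 Order one: terms IV and IIIa

We use the fact that the cubic part of a short program has small tensor rank, an idea that goes back to Strassen (1973). In the notation of (8), let $a,e,f$ be the vectors $(\psi_{j,2})$, $(\psi_{j,3})$, $(\psi_{j,4})$. With products of vectors taken entrywise, put
$$g=Gx,\qquad\nu=K(ag^2),\qquad\rho=2K^T(\lambda ag).$$
The entries of $g$ and $\rho$ are linear forms, whose coefficients cost $O(p^3)$. Equation (8) gives
$$\psi^{(3)}=eg^3+2ag\nu,\qquad\psi^{(4)}=fg^4+3eg^2\nu+a\nu^2+2ag\,(K\psi^{(3)}).$$
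Hence
$$\ell_{t,3}=\sum_jg_j^2(\lambda_je_jg_j+a_j\rho_j),\tag{12}$$
$$\ell_{t,4}=\lambda^T(fg^4+3eg^2\nu+a\nu^2)+\rho^T(eg^3+2ag\nu).\tag{13}$$

Once $K^T\operatorname{diag}(\lambda a)K$ has been computed, (13) is an explicit combination of $O(p^2)$ products $g_i^2g_j^2$ and $g_i^2g_j\rho_j$. The mean of each product takes $O(1)$ operations, given the covariance matrix of $(g,\rho)$. Thus $IV=-\sum_t\mathbb E\,\ell_{t,4}$ costs $O(np^3)$.

Apply the identity $6u^2v=(v+u)^3+(v-u)^3-2v^3$ to (12). This gives
$$\sum_t\ell_{t,3}(X_{B_t})=\sum_iw_i\xi_i^3,$$
where each $\xi_i$ is a linear form assigned to one bag, and each bag has $O(p)$ forms. With $C_{ij}=\operatorname{Cov}(\xi_i,\xi_j)$, the formulas of §3.2 become
$$IIIa=\frac92\operatorname{Var}\Big(\sum_iw_iC_{ii}\xi_i\Big),\qquad IIIb=3\sum_{i,j}w_iw_jC_{ij}^3.\tag{14}$$
Term IIIa needs the local variances and one linear solve with $H$. By §4.1 it costs $O(np^3)$.

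### 7.4 Order one: grouping the pairs in IIIb

Put $u_t(\xi)=\operatorname{Cov}(Z_t,\xi)$. If $\xi_i$ and $\xi_j$ are assigned to opposite sides of cut $t$, conditional independence gives
$$C_{ij}=u_t(\xi_i)^Tu_t(\xi_j).\tag{15}$$
For a form in bag $m$, the Markov property gives
$$u_t(\xi)=\begin{cases}A_t\cdots A_{m+1}\,u_m(\xi),&m\le t,\\ A_{t+1}^T\cdots A_{m-1}^T\,u_{m-1}(\xi),&m>t.\end{cases}$$
By accumulating these products outward from the cut, we find the vectors for $s$ consecutive bags next to it in $O(sp^3)$ operations.

Divide the path into $\lceil n/p\rceil$ segments of at most $p$ bags each.

**Pairs within a segment.** Bisect the segment recursively. Pairs within one bag cost $O(p^3)$. In an interval of $s\le p$ bags, (15) gives all covariances across the middle cut as the product of an $O(sp)\times p$ matrix and a $p\times O(sp)$ matrix. Write $s=p^\sigma$. By convexity,
$$\omega(1+\sigma,1,1+\sigma)\le3(1-\sigma)+(4+\delta)\sigma\le\sigma+3+\delta.$$
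So the product costs $O(sp^{3+\delta+\eta})$. Rounding $\sigma$ up to a sufficiently fine finite grid makes the constant independent of $s$. Cubing the entries and forming their weighted sum costs $O(s^2p^2)=O(sp^3)$.

There are $O(\log p)$ levels of bisection. After adjusting $\eta$, the cost over all segments is $O(np^{3+\delta+\eta})$.

**Pairs in different segments.** These occur only if $n>p$, and then there are at most $2n/p$ segments. We carry forward the tensor
$$\mathcal S_t=\sum_{i\text{ in bags }\le t}w_i\,u_t(\xi_i)^{\otimes3}.$$
This is the counterpart of Tillinghast's accumulated tensor, but we form it only at the boundaries of segments.

Let a segment run from cut $t$ to cut $t'$. By (15), its pairs with all earlier forms contribute
$$6\Big\langle\mathcal S_t,\ \sum_{j\text{ in segment}}w_j\,u_t(\xi_j)^{\otimes3}\Big\rangle$$
to IIIb, where the brackets denote the entrywise inner product. The tensor is updated by
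$$\mathcal S_{t'}=(A_{t'}\cdots A_{t+1})^{\otimes3}\mathcal S_t+\sum_{j\text{ in segment}}w_j\,u_{t'}(\xi_j)^{\otimes3}.$$
The first segment has no earlier term, and the last needs no update.

The three mode products in the update cost $O(p^4)$. A segment has $O(p^2)$ forms. Each of the two sums over it is the product of a $p^2\times O(p^2)$ matrix, with columns $u\otimes u$, and an $O(p^2)\times p$ matrix, with rows $wu^T$. Such a product costs $O(p^{4+\delta+\eta})$.

Multiplying by $2n/p$ gives $O(np^{3+\delta+\eta})$. Every pair in (14) has now been counted, which completes the proof of Theorem 4. ∎
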